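# Exponential Backoff: Capture in Polynomial Time, Equilibrium in Time $N^{\Theta(N)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ saturated sources on a slotted channel. After $x$ successive collisions a source transmits with probability $p_0\alpha^x$, with no cap on $x$. The parameters $p_0,\alpha\in(0,1)$ are fixed, and all sources start at $x=0$. For $p_0\ne\alpha$ and large $N$, we determine how long the system takes to reach its long-term behavior, without any decoupling assumption. In the stable regime $p_0<\alpha$, the mixing time is $\exp(\Theta(N\log N))$. In the meta-stable regime $p_0>\alpha$, the channel is captured at time $N^{\gamma+o(1)}$, where $\gamma=\log(1/\alpha)/\log(p_0/\alpha)$. Before that time, collisions have a positive frequency. After it, a single source holds the channel at a typical instant.

## 1 Introduction

Exponential backoff is usually evaluated through its stationary behavior. Combes, Mathieu and Bonald [7] questioned this practice for protocols whose parameters do not scale with the number $N$ of sources. Their simulations show two phenomena. With aggressive parameters the system is *meta-stable*: one source takes the channel and the others fall silent, which they interpret as implicit admission control. With conservative parameters and $N=1024$, the system is still evolving after $2^{30}$ slots. They conjecture that it is stable, but needs $2^{100}$ slots or more to converge.

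Both observations concern time-scales, about which recurrence criteria say nothing. We determine these time-scales for the exact Markov chain, with unbounded backoff and all sources initially in state $0$.

- **Stable regime (Theorem 1).** If $p_0<\alpha$, the total variation mixing time is $\exp(\Theta(N\log N))$ as $N\to\infty$. This proves an asymptotic form of the conjecture, with matching bounds on the exponent. In equilibrium, the number of sources in states $0,\dots,k$ is $O(k+1)$ in probability, uniformly in large $N$.
- **Meta-stable regime (Theorem 2).** If $p_0>\alpha$, capture has a threshold at time $N^{\gamma+o(1)}$. At a later time $T$, a typical interval of length $T^{1-\varepsilon}N^{-\gamma}$ is used by one source only.

Thus the chain without a stationary distribution settles in polynomial time, while the chain that has one needs super-exponential time to reach it. We do not treat the boundary case $p_0=\alpha$. Our constants are not explicit, so we make no numerical claim for $N=1024$.

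Section 2 discusses earlier results and Section 3 sets up the model. Sections 4 and 5 treat the stable and meta-stable regimes. Section 6 lists what remains open.

## 2 Related work

Most performance analyses follow Bianchi [4] and treat the sources as independent. This gives formulas for throughput [10] and criteria for starvation [11]; a finer approximation appears in [3]. Independence has been justified, under conditions on the load, when transmission probabilities are of order $1/N$ [5, 6]. These results do not cover fixed parameters. The decoupled model does suggest that the largest stationary state has order $N\log N$, and this order appears in Theorem 1.

The closest works are [2] and [7]. Barletta and Borgonovo [2] showed that for each $N\ge2$ the chain is positive recurrent exactly when $p_0<\alpha$, and studied capture for fixed $N$. Combes, Mathieu and Bonald [7] classified the case $N=2$ and gave a stability criterion in terms of smaller systems. Neither paper bounds the mixing time or the capture time as $N$ grows. Our proofs do not use their theorems.

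Models with packet arrivals raise different questions [1, 8, 9]. Slow mixing is known for some random-access networks [14], where it comes from the structure of the interference graph. Here all sources interfere with each other.

Sums of backoff windows were used as potential functions in [9]. Our Lyapunov function in Section 4.3 is a variant of the function $\sum_i x_i\alpha^{-x_i}$ of [7]. We also use a discrete version of Tanaka's formula, Foster's criterion [13], and the classical coupling of renewal processes [12].

## 3 Model

### 3.1 Exponential Backoff

Put $b=1/\alpha$, $p_k=p_0\alpha^k$ and $w_k=1/p_k$. Source $i$ has a state $X_i(t)\in\mathbb N$. In slot $t$ it transmits with probability $p_{X_i(t)}$, independently of the others. A source that transmits alone *succeeds* and moves to state $0$. If several sources transmit, they *collide* and each increases its state by one. For $N\ge2$ the chain $X(t)$ is irreducible and aperiodic. The theorems assume $X(0)=0$; the lemmas allow other initial states.

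We use the following functions of the state:

- $W_i=w_{X_i}$, the *window* of source $i$, and $\Lambda=\sum_i1/W_i$;
- $n_k$, the number of sources in state $k$, and $N_k=n_0+\dots+n_k$;
- $\omega=1-\prod_i(1-p_{X_i})$, the probability that the slot is occupied;
- $s_i=(1-\omega)p_{X_i}/(1-p_{X_i})$, the probability that $i$ succeeds, and $\sigma=\sum_is_i$.

Note that $1-e^{-\Lambda}\le\omega\le\Lambda$ and $\sigma\ge(1-\omega)\Lambda$. The positive constants $c,C$ may change from line to line. They depend on $p_0$, $\alpha$ and on parameters declared fixed, but never on time or on the number of sources.

A source leaves $\{0,\dots,k\}$ with probability at most $p_k$ per slot. Hence
$$\mathbb P(X_i(t)>k)\le tp_k\qquad\text{if }X_i(0)\le k.\tag{1}$$

### 3.2 Drift Identities

For a function $F$ of the state, let $F'$ be its value one slot later and let $\Delta F=\mathbb E[F'-F\mid X]$. A source other than $i$ transmits with probability $q_i=\omega-s_i$. With $\delta=1/p_0-1/\alpha$, direct computation gives
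$$\Delta W_i=bq_i-1+w_0s_i=b\omega-1+\delta s_i,\qquad \mathbb E\big[|W_i'-W_i|\,\big|\,X\big]\le b.\tag{2}$$
The term $b\omega-1$ is common to all sources, so it cancels in differences of windows.

Let $S_m$ be the sum of the $m$ smallest windows. Label the sources so that $W_1\le\dots\le W_N$ in the current state, and put $\sigma_m=s_1+\dots+s_m$. Then
$$\Delta S_m=m(b\omega-1)+\delta\sigma_m-\chi_m,\qquad \chi_m:=\mathbb E\Big[\sum_{i\le m}W_i'-S_m'\,\Big|\,X\Big]\ge0,\tag{3}$$
and $\chi_N=0$.

Under a stationary law, an integrable increment $F'-F$ has mean zero, even if $F$ is not integrable. To see this, truncate $F$ and use dominated convergence. By (2), this applies to every Lipschitz function of the windows. Applied to $S_m-mS_N/N$, it shows that every stationary law satisfies
$$\mathbb E\chi_m=\delta\,\mathbb E\Big[\sigma_m-\frac mN\sigma\Big].\tag{4}$$

### 3.3 Two Elementary Estimates

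**Lemma 1.** *For any number of sources, any initial state, $\lambda>0$ and integers $t,j\ge1$,*
$$\mathbb E\,\#\{u<t:\Lambda(u)<\lambda\}\le C\lambda t+8/\Lambda(0),\tag{5}$$
$$\mathbb P\Big(\min_{u\le t}\Lambda(u)\le\lambda\Big)\le\lambda^j\big(\Lambda(0)^{-j}+C_jt\big).\tag{6}$$

**Proof:** A collision has probability at most $\Lambda^2$ and gives $\Lambda'\ge\alpha\Lambda$. A success has probability at least $\Lambda(1-\Lambda)$ and gives $\Lambda'\ge\max(\Lambda,p_0)$. So for $\Lambda\le p_0/2$,
$$\Delta\Lambda^{-j}\le b^j\Lambda^{2-j}-\tfrac14\Lambda^{1-j}.$$
For larger $\Lambda$ the drift is at most $(2b/p_0)^j$. Thus $\Delta\Lambda^{-j}\le C_j$, and optional stopping gives (6).

The case $j=1$ shows that $\Lambda$ exceeds $\min(p_0/2,\alpha/8)$ after a mean time at most $8/\Lambda(0)$. The bound $\Delta\Lambda^{-2}\le C-1/(4\Lambda)$ shows that the sum of $1/\Lambda(u)$ from that time until $t$ has mean at most $Ct$. This gives (5). ∎

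Let $h(m)=1+\frac12+\dots+\frac1m$, with $h(0)=0$.

**Lemma 2.** *Take $m\ge1$ sources in states at most $k$, of which $m'$ are in state $k$. If $D$ of them move to state $k+1$ in the next slot, then*
$$w_k\,\mathbb E[h(m)-h(m-D)\mid X]\le\omega m'/m+Cp_k.$$

**Proof:** We have $\mathbb E[D\mid X]\le m'p_k\omega$ and
$$h(m)-h(m-D)\le\frac D{m-D+1}=\frac Dm+\frac{D(D-1)}{m(m-D+1)}.$$
The last term is nondecreasing in $D$, which is dominated by a binomial $(m,p_k)$ variable. Since $\binom md\frac d{m-d+1}=\binom m{d-1}$, the mean of that term is at most $p_k^2/(1-p_k)$. ∎

## 4 Time to Equilibrium: The Stable Regime

Throughout this section $p_0<\alpha$, so that $\delta>0$.

### 4.1 Mixing Time

Let $\pi$ be the stationary law. Let $t_{\rm mix}(\varepsilon)$ be the first time at which the law of $X(t)$, started at $0$, is within total variation distance $\varepsilon$ of $\pi$.

**Theorem 1.** *Fix $0<p_0<\alpha<1$. For all large $N$ the chain is positive recurrent, and the following hold.*

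*(a) For all integers $k\ge0$ and $M\ge1$, $\ \pi(N_k\ge M)\le C(k+1)/M$.*

*(b) For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for $N$ large enough depending on $\varepsilon$,*
$$\exp(c_\varepsilon N\log N)\le t_{\rm mix}(\varepsilon)\le\exp(CN\log N).$$

Part (a) shows that admission control also occurs in the stable regime. In equilibrium, only $O(\log L)$ sources have a window below $L$, in probability, however large the population is.

For the lower bound in (b), we show that the states are widely spread under $\pi$. For the upper bound, we construct a configuration that the chain reaches in time $\exp(O(N\log N))$.

### 4.2 Proof: Part (a) and the Lower Bound

Positive recurrence is proved in Section 4.3. Here we work under $\pi$, with the sources labeled in increasing order. By (4),
$$\mathbb E\chi_m\le\delta(N-m)/N.\tag{7}$$

**Step 1: Ties.** Suppose that $X_i=X_j\ge1$. With probability at least $(1-p_0)/W_i$, source $i$ transmits and $j$ does not. Their windows then differ by at least $(1-\alpha)W_i$. By symmetry,
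$$\mathbb E[(W_i'-W_j')_+\mid X]\ge c.\tag{8}$$
This also holds if $X_i=X_j=0$ and $n_0\ge3$, since $i$ can collide with a third source in state $0$. So (8) holds for all tied pairs except at most one.

For $M\le N$ we have $\sum_{m\le M}S_m'\le\sum_{i\le j\le M}\min(W_i',W_j')$. Hence
$$\sum_{m\le M}\chi_m\ge\sum_{i<j\le M}\mathbb E[(W_i'-W_j')_+\mid X].$$
By (7), the first $M$ sources contain at most $CM$ tied pairs on average. If $N_k\ge M$, they contain at least $M^2/(2k+2)-M/2$ tied pairs, by Cauchy–Schwarz. This proves (a).

We also have $\chi_m\ge\mathbb E[(W_m'-W_{m+1}')_+\mid X]$. Therefore
$$\pi(X_m=X_{m+1})\le C(N-m)/N\qquad(2\le m<N).\tag{9}$$

**Step 2: Gaps.** We show that for $m=N-j$ with $1\le j\le N/2$, and any $G\ge1$,
$$\pi(X_{m+1}-X_m\le G)\le CGj/N.\tag{10}$$
Consider the functions
$$U=S_m-S_{m-1}-S_m/m,\qquad V=S_{m+1}-S_m-S_m/m.$$
They are the $m$-th and $(m+1)$-th smallest windows, measured from the mean of the first $m$. Since $s_i$ is nonincreasing in $i$, (3) gives
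$$\Delta U\ge-\delta/m-\chi_m,\qquad\Delta V\le2\chi_m.$$
For $\lambda\in(0,1]$, put $Y=U-\lambda V$ and
$$J_\lambda=Y'_+-Y_+-\mathbf 1\{Y>0\}(Y'-Y).$$
This quantity is nonnegative, and equals $|Y'|$ when $Y$ changes sign. The increment of $Y_+$ has mean zero, so
$$\mathbb EJ_\lambda\le\delta/m+3\,\mathbb E\chi_m\le Cj/N.\tag{11}$$

Let $E$ be the event $X_{m-1}<X_m<X_{m+1}\le X_m+G$. On $E$ we have $cW_m\le U\le W_m$, and $z=U/V$ lies in $[c\alpha^G,\alpha]$. With probability at least $(1-p_0)/W_m$, source $m$ transmits and source $m+1$ does not. There are then two cases.

- Source $m$ collides. The first $m$ sources still have the smallest windows, and $S_m\le S_m'\le bS_m$. Hence $U'\ge bU$ and $V'\le V$. So $J_\lambda\ge cU$ for $z<\lambda<z\sqrt b$.
- Source $m$ succeeds. Then $V'\ge V$ and $U'\le U-(1-\alpha-1/m)W_m\le\theta U$, where $\theta=(1+\alpha)/2$ and $N$ is large. So $J_\lambda\ge cU$ for $z\sqrt\theta<\lambda<z$.

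Consequently
$$\int_{c\alpha^G}^1\mathbb E[J_\lambda\mid X]\,\frac{d\lambda}\lambda\ge c\,\mathbf 1_E.$$
By (11), $\pi(E)\le CGj/N$. Adding (9) for $m-1$ and $m$ proves (10).

**Step 3: The largest state.** Fix $\xi>0$. Call $j\le\sqrt N$ *short* if $X_{N-j+1}-X_{N-j}\le\xi N/j$. For large $N$, each $j$ is short with probability at most $C\xi$, where $C$ does not depend on $\xi$.

By Markov's inequality, with probability at least $1-2C\xi$ the short indices carry at most half of $\sum_{j\le\sqrt N}1/j$. Summing the other gaps gives
$$\pi\Big(\max_iX_i\ge\tfrac\xi4N\log N\Big)\ge1-2C\xi.$$
By (1) and a union bound, the same event has probability $o(1)$ at every time $t\le b^{\xi N(\log N)/8}$ for the chain started at $0$. Choosing $2C\xi<1-\varepsilon$ proves the lower bound.

### 4.3 Proof: The Upper Bound

In Steps 1 to 4 the system has $n$ sources, where $n$ is larger than a suitable constant.

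**Step 1: Occupancy.** We show that from every initial state and for every $t$,
$$\mathbb E\sum_{u<t}(b\omega(u)-1)\le n^{Cn}-ct/n.\tag{12}$$
Let $M_k$ be the mean window of the sources in states at most $k$, with $M_k=w_k$ if there are none. Put $\Gamma_k=M_k+w_kh(N_k)$.

Suppose that $N_k\ge1$. The sources above state $k$ succeed with total probability at most $\min(1,np_k)$. By (2), the mean window of the current set of $N_k$ sources therefore has drift at least
$$b\omega-1+\delta\sigma/n-\delta\min(1,np_k).$$
We now account for changes of this set.

- An arrival lowers the mean by at most $w_k/(N_k+1)$. The increase of $w_kh(N_k)$ compensates for this.
- If $D$ sources leave, removing them lowers the mean by at most $bw_kD/N_k\le bw_k(h(N_k)-h(N_k-D))$.

Lemma 2 now gives
$$\Delta\Gamma_k\ge b\omega-1+\delta\sigma/n-C\big(n_k/N_k+\min(1,np_k)\big).$$
With the convention $0/0=0$, this also holds when $N_k=0$, since then $\Delta\Gamma_k\ge0$ and $\sigma\le\omega\le\min(1,np_k)$.

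The error terms sum over $k$ to at most $C\log n$. Also $\sigma\ge\lambda(1-\omega-\mathbf 1\{\Lambda<\lambda\})$ for any $\lambda>0$, and $1-\omega=1-\alpha-\alpha(b\omega-1)$. So $\Gamma=K^{-1}\sum_{k<K}\Gamma_k$ satisfies
$$\Delta\Gamma\ge\Big(1-\frac{\alpha\delta\lambda}n\Big)(b\omega-1)+\frac{\delta\lambda}n\big(1-\alpha-\mathbf 1\{\Lambda<\lambda\}\big)-\frac{C\log n}K.$$
Fix $\lambda\le\alpha/2$ so small that $C\lambda\le(1-\alpha)/2$ in (5). Then take $K$ to be a large constant times $n\log n$. Since $0\le\Gamma\le w_K(1+h(n))$, summing over time proves (12) when $\Lambda(0)\ge\lambda$.

Otherwise $b\omega-1\le-1/2$ until $\Lambda$ first reaches $\lambda$, and we apply the strong Markov property at that time.

**Step 2: Lyapunov function.** Put
$$T_n=\lceil n^{C_0n}\rceil,\qquad\eta=c_0/n,\qquad\Phi=\sum_iW_i^{1+\eta},\qquad\Psi=\sum_iW_i^\eta.$$
By (12), we can fix $C_0$ large and $c_0$ small so that $\mathbb E\sum_{u<T_n}(b^{1+\eta}\omega(u)-1)\le-cT_n/n$. As in (2),
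$$\Delta W_i^{1+\eta}\le W_i^\eta(b^{1+\eta}\omega-1)+C.$$

If $W_i(0)\ge n^2T_n$, then (2) and $|x^\eta-1|\le|x-1|$ give
$$\mathbb E|W_i(u)^\eta-W_i(0)^\eta|\le bn^{-2}W_i(0)^\eta\qquad(u\le T_n).$$
If $W_i(0)<n^2T_n$, then $\mathbb EW_i(u)^\eta\le(n^2T_n+bT_n)^\eta\le n^C$ for $u\le T_n$. Summing over $u$ and $i$,
$$\mathbb E\Phi(T_n)\le\Phi(0)+T_n\big(n^C-c\Psi(0)/n\big).\tag{13}$$
The same estimates give $\mathbb E\Phi(u)\le(1+1/n)\Phi(0)+n^CT_n$ for $u\le T_n$. Iterating (13), we obtain for all $t\ge0$ and $J\ge1$
$$\mathbb E\Phi(t)\le(1+1/n)\Phi(0)+n^C(t+T_n),\tag{14}$$
$$\frac1J\sum_{l<J}\mathbb E\Psi(lT_n)\le n^C\Big(1+\frac{\Phi(0)}{JT_n}\Big).\tag{15}$$

For a large constant $C_1$, the drift in (13) is at most $-T_n$ outside the finite set $\mathcal K=\{\Psi\le n^{C_1}\}$. By Foster's criterion, the chain is positive recurrent and reaches $\mathcal K$ in mean time at most $\Phi(0)$. Letting $J\to\infty$ in (15) gives $\pi(\Psi)\le n^C$. After increasing $C_1$, we have $\pi(\mathcal K)\ge1-1/n$. In $\mathcal K$ every state is $O(n\log n)$.

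**Step 3: Sending one source high.** Fix a large constant $A$ and put $y=\lceil An\log n\rceil$. We write $C_A$ for constants that may depend on $A$; in Steps 3 and 4, $c$ and $C$ do not. Suppose that all initial states are below $y$. We claim that with probability at least $n^{-C_A}$, the largest state belongs to $[y-C_A\log n,\,y]$ at some time $t\le\lceil w_y\rceil$.

Let $F=\sum_{i<j}|W_i-W_j|^{1+\zeta}$, where $\zeta=C_2/n\le1$, and order the sources increasingly. Consider a pair $i<j$ with $X_j\ge1$.

- By (2), the first-order part of its drift is at least $-2\delta s_iW_j^\zeta$.
- With probability at least $c/W_j$, the difference $W_j-W_i$ moves by at least $(1-\alpha)W_j$. On $[-bW_j,bW_j]$ the second derivative of $|x|^{1+\zeta}$ is at least $\zeta(bW_j)^{\zeta-1}$. So convexity contributes at least $c\zeta W_j^\zeta$.

Pairs with $X_j=0$ have nonnegative drift. Hence
$$\Delta F\ge\sum_j\mathbf 1\{X_j\ge1\}W_j^\zeta\,\big(c\zeta(j-1)-2\delta\big).$$
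Both $\mathbf 1\{X_j\ge1\}W_j^\zeta$ and the last factor are nondecreasing in $j$. For $C_2$ large, Chebyshev's sum inequality gives $\Delta F\ge1$ unless $X=0$. At $X=0$ we directly have $\Delta F\ge c$.

Stop when a source reaches $y$, or at time $\lceil w_y\rceil$. Let $W_*\le w_y$ be the largest window at that time. Either $W_*=w_y$ with probability at least $1/2$, or optional stopping gives $n^2\,\mathbb EW_*^{1+\zeta}\ge cw_y$. Since $w_y^\zeta\le n^{C_A}$, in both cases $\mathbb EW_*\ge n^{-C_A}w_y$. As $W_*\le w_y$, the claim follows.

**Step 4: Separating it from the others.** Tag a source of largest state at the time found in Step 3. We push it up one state at a time while controlling the other $n-1$ sources. In this step, $\Lambda,\Phi,\Psi$ and $\eta$ refer to those $n-1$ sources.

Suppose that the tagged source is in state $k$, that $w_k\ge T_{n-1}$, and that the others have a random configuration with $\Lambda\ge1/w_k$. Let $\nu$ be the next transmission time of the tagged source. It is geometric, and until then the others evolve as an independent closed system. Fix a large $R$ and a small $\lambda$. Using auxiliary randomness, we condition on three events in turn.

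1. An event of probability $c$, independent of that closed system, given which $\nu$ is uniform on $\{0,\dots,\lceil Rw_k\rceil-1\}$. It exists because each of these values has probability at least $c/w_k$.
2. The event $\Lambda(\nu)\ge\lambda$. By (5), its conditional probability is at least $1-C\lambda-8/R$, which is as close to $1$ as we wish.
3. An event on which another source transmits in slot $\nu$, and whose conditional probability given the configuration at time $\nu$ is exactly $\lambda/2$.

The intersection has probability at least $c$. On it, the tagged source moves to $k+1$, and afterwards $\Lambda\ge\alpha\lambda\ge1/w_{k+1}$.

The third conditioning does not bias the configuration at time $\nu$, and it multiplies transmission probabilities in that slot by at most $2/\lambda$. So that slot increases $\Phi$ by at most $C\Psi$ on average. For any $\xi>0$ we have $C\Psi\le\xi\Phi+C_\xi n$. Together with (14), and for suitable $R,\lambda,\xi$, this shows that the conditional laws satisfy
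$$\mathbb E\Phi_{\rm new}\le\sqrt b\;\mathbb E\Phi_{\rm old}+n^Cw_k.\tag{16}$$

Put $K_n=y+\lceil B\log n\rceil$, where $B=B(A)$ is such that $b^{(K_n-y)/2}\ge w_y^\eta$. Start from the state $k\in[y-C_A\log n,y]$ given by Step 3. The hypotheses above hold if $A$, and then $n$, are large. Initially $\Phi\le nw_k^{1+\eta}$. Iterating (16) until the tagged source reaches $K_n$ gives
$$\mathbb E\Phi\le b^{(K_n-k)/2}nw_k^{1+\eta}+Cn^Cw_{K_n}\le n^{C'}w_{K_n},$$
where $C'$ does not depend on $A$.

Finally, require the tagged source to be silent for $\lceil w_{K_n}\rceil$ slots, which has probability at least $c$. By (15), there is a time in this period at which $\Psi\le n^C$ with probability at least $1/2$. This $C$ does not depend on $A$ either. We can therefore fix $A$ so large that $\Psi\le n^C$ forces all $n-1$ states to be below $A(n-1)\log(n-1)$.

We have proved the following, for all $n$ larger than some constant $n_*\ge2$.

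> If $n$ sources start in states below $An\log n$, then with probability at least $n^{-C}$ there is a time $t\le Cw_{K_n}$ at which one source is in state $K_n$ and the others are in states below $A(n-1)\log(n-1)$.

**Step 5: A reference configuration.** Return to $N$ sources. Both $\pi$ and the law of $X(t)$ started at $0$ are exchangeable. Forgetting the labels therefore does not change their total variation distance, and we do so.

Let $z$ be the configuration with $n_*$ sources in state $0$ and one source in each of the states $K_{n_*+1}<\dots<K_N$. We may assume that $A$ was chosen so that all states in $\mathcal K$ are below $AN\log N$.

Starting in $\mathcal K$, apply Step 4 for $n=N,N-1,\dots,n_*+1$. During stage $n$, the sources already placed have total transmission probability at most $Cp_{K_n}$ per slot. So they all stay silent with probability at least $c$, independently of the closed system formed by the others. At the end, let the remaining $n_*$ sources succeed in turn. Thus $z$ is reached within time $N^{CN}$ with probability at least $N^{-CN}$.

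After a failed attempt, (14) and Step 2 show that the chain returns to $\mathcal K$ in mean time $N^{O(N)}$. Hence there is an integer $H$ with $N\le H\le N^{CN}$ that bounds the mean hitting time of $z$ from every configuration whose states are at most $K_N+1$. In particular, the chain started at $0$ and the stationary chain both hit $z$ before time $H^2$ with probability $1-o(1)$.

**Step 6: Coupling.** The sojourn times at $z$ are independent geometric variables, independent of the excursions. Their parameter is bounded away from $0$ and $1$. A sum of $J$ of them is therefore within total variation distance $C/\sqrt J$ of its shift by one. The first $J$ sojourns and excursions have mean total length at most $CJH$.

Coupling two copies at the start of their $(J+1)$-th sojourn gives
$$\|P^t(z,\cdot)-P^{t+1}(z,\cdot)\|_{\rm TV}\le C/\sqrt J+CJH/t,$$
where $P$ is the transition kernel. For $J=H^6$ and $t\ge H^{10}$, this is at most $CH^{-3}$. At time $t=2H^{10}$, the laws of both chains of Step 5 are thus within $o(1)$ of $P^t(z,\cdot)$. This completes the proof of Theorem 1. ∎

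## 5 Time to Capture: The Meta-Stable Regime

Throughout this section $p_0>\alpha$, so that $\delta<0$. Define $\gamma>1$ by
$$\gamma=\frac{\log(1/\alpha)}{\log(p_0/\alpha)},\qquad\text{that is,}\qquad p_0=\alpha^{1-1/\gamma}.$$

### 5.1 Capture Threshold

Following [7], we observe the system over the slots $T\le t<2T$. Let $\tau$ be uniform over these slots and independent of the chain.

**Theorem 2.** *Fix $0<\alpha<p_0<1$ and $\varepsilon\in(0,1)$. Start from $X(0)=0$ and let $T\to\infty$, with $N\ge2$ and $L$ depending on $T$.*

*(a) If $T\le N^{\gamma-\varepsilon}$, the probability of a collision in slot $\tau$ stays bounded away from $0$.*

*(b) If $1\le L\le T^{1-\varepsilon}N^{-\gamma}$, then with probability tending to $1$, one source is in state $0$ throughout $[\tau,\tau+L)$ and no other source transmits in this interval.*

By (b), the collision frequency vanishes when $T\ge N^{\gamma+\varepsilon}$. So the exponent $\gamma$ is exact. For the parameters $\alpha=1/2$ and $p_0=2/3$ simulated in [7], $\gamma\approx2.41$.

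For (b), we first show that beyond the threshold few sources have small windows. A bounded sequence of transmissions can then hand the channel to one source. The main work is to show that contention does not build up again.

### 5.2 Proof: Before the Threshold

Both parts use the following lower bound on occupancy.

**Lemma 3.** *Fix $q_1<1$. Suppose that at time $0$ at least $n\ge3$ sources are in states at most $k$, where $k\ge1$ and $q:=\alpha n^{1/k}\le q_1$. If $L\ge1$ and $\beta:=Lp_k\le1$, then*
$$\frac1L\sum_{t<L}\mathbb E\omega(t)\ge q-C\beta-C\,\frac{\log(\beta^{-1}\log n)}{\log n}.$$

**Proof:** Put $r=n^{1/k}<b$, $d=\lceil\log_b(\beta^{-1}\log n)\rceil$ and $K=k-d$. If $d>k/2$, then $d\ge c\log n$ and the claim is trivial. So assume $K\ge k/2$.

Tag $n$ of the given sources. In this proof, $n_j$ and $N_j$ count tagged sources only. Put
$$Y_j=1+N_j,\qquad u_j=\log(Y_j/r^j),\qquad F=\sum_{j\le K}w_jh(N_j).$$
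The choice of $d$ gives $0\le F\le CL$. A success from a state above $j$ increases $h(N_j)$ by $1/Y_j$. Using Lemma 2 and $\sum_j(n_j/N_j-n_j/Y_j)\le1$, we get
$$\Delta F\ge(1-\omega)\sum_{j\le K}G_j-\omega\sum_{j\le K}\frac{n_j}{Y_j}-C,\tag{17}$$
where
$$G_j=\sum_{i\ge1}\alpha^i\frac{n_{j+i}}{Y_j}=(1-\alpha)\sum_{i\ge1}\alpha^i\Big(\frac{Y_{j+i}}{Y_j}-1\Big)\ge0.$$

We use the inequality $Y_l/Y_j\ge r^{l-j}(1+u_l-u_j)$. Since $n_j/Y_j=1-Y_{j-1}/Y_j$ for $j\ge1$, while $u_0\ge0$ and $u_K\le Cd$, it gives
$$\sum_{j\le K}\frac{n_j}{Y_j}\le K\,\frac{q-\alpha}q+Cd.$$
For the first sum in (17), note that
$$\sum_{j<K}(u_{j+i}-u_j)=\sum_{l<i}(u_{K+l}-u_l)\ge i(u_K-\log Y_i),$$
and $(1-\omega)\log Y_i\le e^{-p_iN_i}\log(1+N_i)\le Ci$. With $g=(1-\alpha)\sum_iiq^i\in[c,C]$, it follows that
$$(1-\omega)\sum_{j<K}G_j\ge(1-\omega)\Big(K\,\frac{q-\alpha}{1-q}+gu_K\Big)-C.$$

If $N_k\ge n/2$, then $G_K\ge\frac12\alpha^de^{-u_K}-1$. Minimizing over $u_K$ gives $G_K+gu_K\ge-Cd$. In this case (17) becomes
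$$\Delta F\ge\mu(q-\omega)-Cd,\qquad\mu:=\frac{K(q-\alpha)}{q(1-q)}\ge\alpha K\log r\ge\frac\alpha2\log n.$$
In every case $\Delta F\ge-\mu-Cd$. By (1), $\mathbb P(N_k(t)<n/2)\le2\beta$ for $t<L$. Summing over $t<L$ and dividing by $\mu L$ proves the lemma. ∎

To prove (a), choose $a$ with $1/\gamma<a<\min(1,1/(\gamma-\varepsilon))$, and put $q_1=\alpha^{1-a}>p_0$. Fix a large $R$. Let $k$ be minimal with $w_k\ge RT$, and put $n=\lfloor b^{ak}\rfloor$. Then $n\to\infty$, $n=o(N)$ and $\alpha n^{1/k}\to q_1$ from below.

By (1), at each time $t<2T$ we have $N_k(t)\ge N/2$ with probability at least $1-4/R$. Apply Lemma 3 from each $t\in[T,2T)$, over $\lfloor T/R\rfloor$ slots, and average over $t$. This gives
$$\liminf\mathbb E\omega(\tau)\ge(1-4/R)(q_1-C/R^2)-1/R,$$
which exceeds $p_0$ for large $R$.

Hence there is $\xi>0$ such that $\Lambda(\tau)\ge p_0+\xi$ with probability at least $\xi$. No source contributes more than $p_0$ to $\Lambda$, so the sources then split into two groups that each contribute at least $\xi/2$. Both groups transmit with probability at least $(1-e^{-\xi/2})^2$. This proves (a).

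### 5.3 Proof: After the Threshold

It suffices to prove (b) along subsequences on which $\log N/\log T$ and $\log L/\log T$ converge. The hypothesis then lets us fix exponents with
$$0<a<a'<\kappa(1-\theta),\qquad\kappa<1/\gamma,\qquad0<\theta<1,$$
such that $N=o(T^a)$ and $L=o(T^\theta)$. Put
$$Z=\sum_iW_i^{-a'},\qquad\text{so that }\Lambda\le Z.$$

**Step 1: Few sources have small windows.** Let $T'=\lfloor T/4\rfloor$. A bar denotes the expectation averaged over $T'\le t<2T'$. We show that for large $T$,
$$\overline Z\le C.\tag{18}$$
Fix $a_1\in(a,a')$ and put $r=b^{a_1}$. Suppose that $\overline{n_k}\ge r^ke^{\sqrt k}$ for some $k\ge k_0$, where $k_0$ is a large constant. Then $r^k\le N\le T^a$, so for large $T$
$$\frac{Nw_k}{T'}\le CT^{a/a_1-1}r^k\le\frac{\overline{n_k}}k.$$
The balance of state $k+1$, together with $q_i\ge\omega-p_{X_i}$, gives
$$\alpha\,\overline{n_{k+1}}\ge\overline{\omega n_k}-p_k\overline{n_k}-Nw_k/T'.$$
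Moreover, for $u\le w_k/k$,
$$\mathbb E[\omega(t+u)n_k(t+u)]\ge\mathbb E[\omega(t+u)n_k(t)]-\mathbb En_k(t)/k.$$

Average this over $u<\lfloor w_k/k\rfloor$ and over $t$. The time shift costs at most $Nw_k/T'$. Put $n=\lfloor r^ke^{\sqrt k}/k\rfloor$, and apply Lemma 3 on the event $n_k(t)\ge n$, with $q_1=(1+\alpha r)/2$. The complementary event contributes at most $\overline{n_k}/k$ to $\overline{n_k}$. We obtain
$$\alpha\,\overline{n_{k+1}}\ge\Big(\alpha re^{1/\sqrt k}-\frac{C\log k}k\Big)\overline{n_k}\ge\alpha re^{1/(2\sqrt k)}\,\overline{n_k}.$$
So $\overline{n_{k+1}}\ge r^{k+1}e^{\sqrt{k+1}}$. By induction this continues forever, which contradicts $n_k\le N$.

Thus $\overline{n_k}<r^ke^{\sqrt k}$ for all $k\ge k_0$. For $k<k_0$, a source in state $k$ has $q_i\ge p_k$ whenever $n_k\ge2$. The same balance then gives $\overline{n_k}\le C(1+\overline{n_{k+1}})$. Summing over $k$ proves (18).

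**Step 2: One source facing a busy channel.** Put $v=\alpha^{1-\kappa}\in(\alpha,p_0)$. Fix $\rho>0$ such that $v':=p_0(1-\rho)>v$.

Consider a single source whose transmission in slot $t$ collides with probability $p_0e(t)$. The control $e(t)\in\{0,1\}$ may depend on the past and on the current state. Call an interval *good* if $e=0$ in at most a fraction $\rho$ of its slots. For $t$ a multiple of $\ell$, let $\mathcal G(\ell,t)$ be the event that all the intervals $[j\ell,(j+1)\ell)$ in $[0,t)$ are good.

**Lemma 4.** *For all large $\ell$, all positive multiples $t$ of $\ell$, and all controls,*
$$\mathbb E\big[\min(1,\ell/W(t));\,\mathcal G(\ell,t)\big]\le C(\ell/t)^\kappa\min(1,t/W(0)).$$

**Proof:** Observe the state at multiples of $\ell$, and set it to $\infty$ once an interval is not good. Put $\eta=\min(v'-v,1/2)$. Consider an interval that starts in state $x$.

Suppose first that $\ell p_x\le\eta$. The first success occurs in slot $u$ with conditional probability at most $p_x(1-p_0e(u))$. Sum this over the slots at which the number of zeros of $e$ has not yet exceeded $\rho\ell$. The interval is thus good and contains a success with probability at most $(1-v')\ell p_x$. The probability of no transmission is at most $1-(1-\eta)\ell p_x$. So the next observed state $x'$ satisfies
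$$\mathbb P(x'<x)\le(1-v)\ell p_x,\qquad\mathbb P(x'>x)\ge v\ell p_x.$$

Suppose next that $\ell p_x>\eta$. We have $\Delta W\ge bp_0e-1$ and $bv'>1$. So either the interval fails to be good with probability at least $c$, or $W$ increases by at least $c\ell$ on average. Since $\Delta W\le b$ and $\Delta W^2\le b^2W$, the second moment of this increase is at most $C\ell^2$. By Cauchy–Schwarz, there are $c_1,c_2\in(0,1/2]$ such that in both cases
$$\mathbb P\big(x'>\max(x,k_1)\big)\ge c_2,$$
where $k_1$ is the largest state with $w_{k_1}\le c_1\ell$.

Put $\varphi_j=\ell p_{k_1+j}$, which lies between $c\alpha^j$ and $C\alpha^j$. Define a chain $Y$ on $\mathbb N$ by the following moves from $j$.

- If $\varphi_j>\eta$, it moves to $j+1$ with probability $c_2$, and to $0$ otherwise.
- If $\varphi_j\le\eta$, it moves to $j+1$ with probability $v\varphi_j$, moves to $0$ with probability $(1-v)\varphi_j$, and stays otherwise.

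This chain is stochastically monotone. By the bounds above, the observed process $(X-k_1)_+$ dominates it. It therefore suffices to prove that for $n\ge1$,
$$\mathbb E_j\alpha^{Y_n}\le Cn^{-\kappa}\min(1,n\alpha^j).$$

An excursion from $0$ reaches $j$ with probability of order $v^j$, and stays there for a mean time of order $b^j$. So the sum of $\alpha^Y$ over an excursion has bounded mean. Taking $j=\lceil\log_bn\rceil$ shows that an excursion lasts at least $n$ steps with probability at least $cn^{\kappa-1}$. Wald's identity gives
$$\sum_{m\le n}\mathbb E_0\alpha^{Y_m}\le Cn^{1-\kappa}.$$
By monotonicity the summands are nonincreasing, and $\mathbb E_j\alpha^{Y_n}\le\mathbb E_0\alpha^{Y_n}\le Cn^{-\kappa}$. Finally, if $\varphi_j\le\eta$, decomposing at the first visit to $0$ gives $\mathbb E_j\alpha^{Y_n}\le\alpha^j+C\varphi_jn^{1-\kappa}$. The remaining values of $j$ are bounded. ∎

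**Step 3: Several sources.** Return to the full system, and set $e(t)=\mathbf 1\{n_0(t)\ge1\}$. At each time, call one source of smallest state the *leader*, and call the others *challengers*. We claim that from any initial state, for $m\ge1$ and $\ell,t$ as in Lemma 4,
$$\mathbb P\big(\mathcal G(\ell,t),\text{ and at least }m\text{ challengers of time }t\text{ transmit in }[t,t+\ell)\big)\le\big(C\ell^\kappa t^{a'-\kappa}Z(0)\big)^m.\tag{19}$$

Let $f_u(x)$ be the largest value of the expectation in Lemma 4 that a controller can obtain from state $x$ at time $u$, given the controls $e(0),\dots,e(u-1)$. Both one-source kernels are stochastically monotone. By backward induction, $f_u$ is nonincreasing in $x$. Define
$$Q_u=\sum_I\prod_{i\in I}f_u(X_i(u)),$$
where $I$ ranges over the sets of $m$ challengers at time $u$.

Fix such a set $I$. If exactly one of its members transmits, it collides with probability at least $p_0e(u)$, because of the leader. If several transmit, they all collide. So the next states of the members of $I$ dominate $m$ independent one-source moves with control $e(u)$. Hence the conditional mean of $\prod_{i\in I}f_{u+1}(X_i(u+1))$ is at most $\prod_{i\in I}f_u(X_i(u))$. Choosing the new leader removes a source with the largest value of $f_{u+1}$, which can only lower the sum.

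So $Q$ is a supermartingale. Given $X(t)$, the next transmission times of the sources are independent, so the left side of (19) is at most $\mathbb EQ_t\le Q_0$. Lemma 4 and $\min(1,t/W)\le(t/W)^{a'}$ prove (19).

**Step 4: A bounded number of competitors.**

**Lemma 5.** *Fix $m$. Consider any system with $\Lambda(0)\ge2/\sqrt J$, and any set $S$ of at most $m$ sources. Uniformly in these choices, as $J\to\infty$,*
$$\mathbb E\Big[\frac1J\#\{t<J:e(t)=0\};\ \text{no source outside }S\text{ transmits before }J\Big]\to0.$$

**Proof:** If the sources outside $S$ contribute at least $1/\sqrt J$ to $\Lambda(0)$, the event has probability at most $e^{-\sqrt J}$. Otherwise it suffices to treat the closed system $S$, started with $\Lambda\ge1/\sqrt J$.

Extend its kernel to the compact space $(\mathbb N\cup\{\infty\})^S$ by putting $p_\infty=0$. This kernel preserves continuous functions, so every subsequential limit of the time-averaged laws is stationary. The set of finite coordinates does not change with time. The limit is thus a mixture of stationary laws of subsystems. By (5), the empty subsystem has weight zero.

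A subsystem of two or more sources has no stationary law. Indeed, since $\delta<0$, identity (4) with $m=1$ would force all states to be equal almost surely, contradicting irreducibility. So the limit is carried by configurations with exactly one finite coordinate, and that coordinate is $0$. The set $\{n_0=0\}$ is closed, so its time-averaged probability tends to $0$. ∎

**Step 5: Capture persists.** Fix an integer $D$ with $D\theta\ge2$ and $D(\kappa-a')\ge\kappa+1$. Let $\ell_0$ be a large power of $4$. For each power $\ell>\ell_0$ of $4$, divide $[(\ell/4)^D,\ell^D)$ into *blocks* of length $\ell$. Let $\mathcal E$ be the event that no challenger transmits before time $\ell_0^D$ and that every block is good.

Let $\mathcal B(M,w)$ be the set of configurations in which $Z\le M$, the leader is in state $0$, and every challenger has a window at least $w$.

**Lemma 6.** *For all $M,\xi>0$ there are $\ell_0$ and $w$ such that $\mathbb P(\mathcal E)\ge1-\xi$ from every configuration in $\mathcal B(M,w)$, whatever the number of sources.*

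**Proof:** Put $m=D+1$. Suppose that $\mathcal E$ first fails in the block $[t,t+\ell)$. Then $\mathcal G(\ell,t)$ holds, since a disjoint union of good intervals is good. We distinguish three cases.

1. At least $m$ challengers of time $t$ transmit in the block. By (19) and $t\ge(\ell/4)^D$, this has probability at most $C\ell^{-D-1}$.
2. We have $\Lambda<2\ell^{-1/4}$ at some time before $\ell^D$. By (6) with $j=8D+4$, this has probability at most $C\ell^{-D-1}$.
3. Neither of these occurs.

For the third case, divide the block into $J=\sqrt\ell$ pieces of length $J$. At the start of piece $j$, let $S^{(j)}$ consist of the leader of time $t$ and all sources that have transmitted since $t$. Let $\zeta_j$ be the fraction of slots of the piece with $e=0$, multiplied by the indicator that all of the following hold:

- $|S^{(j)}|\le m$;
- $\Lambda\ge2/\sqrt J$ at the start of the piece;
- no source outside $S^{(j)}$ transmits in the piece.

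By Lemma 5, the conditional mean of $\zeta_j$ given the past is at most $\rho/2$ when $\ell$ is large. In the third case the indicator vanishes for at most $m$ pieces, so $\sum_j\zeta_j\ge\rho J-m$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-cJ}$.

There are at most $\ell^D$ blocks of length $\ell$. Summing over all blocks gives a bound $C/\ell_0$, which is at most $\xi/2$ for large $\ell_0$. Finally, a challenger transmits before $\ell_0^D$ with probability at most $\ell_0^DMw^{a'-1}$. This is at most $\xi/2$ for large $w$. ∎

**Step 6: Capture occurs.** Fix $\xi>0$. By (18), (5) and Markov's inequality, there is $M$ with the following property. With probability at least $1-\xi$, at least half of the slots in $[T',2T')$ satisfy
$$Z\le M\quad\text{and}\quad\Lambda\ge1/M.\tag{20}$$
Take $\ell_0$ and $w$ from Lemma 6, applied with $M+1$ and $\xi$.

From any configuration satisfying (20), the chain can reach $\mathcal B(M+1,w)$ as follows. First some source succeeds. This source then alternately collides with one other source of window less than $w$, and succeeds again, until no such source is left. There are at most $Mw^{a'}$ such sources, and $\Lambda\le Z\le M+1$ throughout. So the number of slots is bounded above, and the probability is bounded below, in terms of $M$ and $w$ only.

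The number of disjoint opportunities to make this attempt tends to infinity. By the strong Markov property, the chain enters $\mathcal B(M+1,w)$ before time $3T/4$ with probability at least $1-\xi-o(1)$. Restart the clock at this entrance time. By Lemma 6, $\mathcal E$ then holds with probability at least $1-\xi$.

Let $\ell$ be a power of $4$ of order $T^\theta$. Let $[t,t+\ell)$ be the interval containing $\tau$, where $t$ is a multiple of $\ell$ in the new clock. Then $T/8\le t\le2T$. Since $D\theta\ge2$, all blocks up to that time are shorter than $\ell$, so $\mathcal E$ implies $\mathcal G(\ell,t)$. By (19) with $m=1$, the probability that $\mathcal E$ holds and a challenger transmits in this interval is at most
$$CT^{a'-\kappa(1-\theta)}=o(1).$$

By (6), $\Lambda(t)\ge\ell^{-1/4}$ with probability $1-o(1)$. So with probability $1-o(1)$, some source transmits in the first $\sqrt\ell$ slots of the interval. If no challenger transmits, this source is the leader. It succeeds, and stays in state $0$ for the rest of the interval.

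Finally, $L=o(\ell)$ and $\ell=o(T)$, so $[\tau,\tau+L)\subset[t+\sqrt\ell,t+\ell)$ with probability $1-o(1)$. The event in (b) thus has probability at least $1-2\xi-o(1)$. Since $\xi$ is arbitrary, Theorem 2 is proved. ∎

## 6 Conclusion

With fixed parameters and unbounded backoff, the line $p_0=\alpha$ separates two time-scales for a system started at $0$. For $p_0>\alpha$, the channel is reduced to one source at a time after $N^{\gamma+o(1)}$ slots. For $p_0<\alpha$, convergence in total variation takes $\exp(\Theta(N\log N))$ slots, although particular statistics may converge sooner.

Three questions remain open: the time-scale at $p_0=\alpha$, the factor $N^{o(1)}$ in the capture time, and whether $\log t_{\rm mix}(\varepsilon)/(N\log N)$ has a limit.
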